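# Confidence bounds for sparse recovery computed after the observation: the threshold $m^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-sparse signal with entries bounded by $R$ is observed through an $m\times n$ matrix $A$ in random noise. Known error bounds that are efficiently computable and valid for every $A$ are calculated before the observation arrives. On Gaussian matrices they become trivial when $s\gg\sqrt m$. We ask what is gained by letting the bound depend on the observation. We construct a polynomial-time bound of this kind, valid for every $A$. On Gaussian matrices it is of the order of the noise level up to $s\asymp(m/\ln n)^{2/3}$, provided the signal has $s$ entries of order $R$. Under a bipartite planted clique conjecture, the exponent $2/3$ cannot be improved. For general signals the bound is governed by an explicit condition on the ordered magnitudes of the entries, which gives the exponent $5/8$ for evenly spread magnitudes. A lower bound against low-degree polynomials matches this condition up to logarithmic factors.

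## 1 Introduction

**The problem.** We are given a matrix $A=[a_1,\dots,a_n]\in\mathbf R^{m\times n}$ and an observation
$$\omega=Ax+\xi,\qquad x\in\mathcal X^s:=\{x\in\mathbf R^n:\ \|x\|_\infty\le R,\ x\text{ is }s\text{-sparse}\}.$$
The parameters $s$ and $R$, a noise level $\sigma>0$ and a tolerance $\epsilon\in(0,1)$ are known. A *procedure* is a possibly randomized map from $(A,\omega)$ to an estimate $\widehat x$ and a radius $\widehat r$. We call it *honest* for a seminorm $\|\cdot\|$ if
$$\mathrm{Prob}\{\|\widehat x-x\|>\widehat r\}\le\epsilon\quad\text{for every }A,\ \text{every }x\in\mathcal X^s,\ \text{and }\xi\sim\mathcal N(0,\rho^2I_m),\ 0\le\rho\le\sigma. \tag{1}$$

Juditsky and Nemirovski [13] build honest polynomial-time procedures whose radius does not depend on $\omega$. Their error localizer contains every $z\in\mathrm{Ker}\,A$ with $\|z\|_\infty\le 2R$ and $\|z\|_1\le2s\|z\|_\infty$. Unless $A$ is nearly square, nonzero vectors of this kind exist once $s$ exceeds a constant multiple of $\sqrt m$ [11, 12]. The radius is then of order at least $R$, however small the noise is.

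A radius fixed in advance must account for all pairs of signals that $A$ might confuse. Once $\omega$ is known, only the signals that fit $\omega$ matter. This leads to our question:

> For which signals and sparsity levels can an honest polynomial-time procedure report a small radius on a typical sensing matrix?

**Related work.** Confidence sets for sparse regression are usually data-dependent, but their coverage is proved under assumptions on the design [4, 16]. The computational barriers of [20] also concern a random design. The $s^2$ barrier of [5] for recovery in the uniform norm concerns an adaptive ("for all") model.

Certifying restricted isometry of a random matrix appears to be hard when $s\gg\sqrt m$ [21]. It can be done in time $n^{\tilde O(s^2/m)}$ [14], and low-degree calculations indicate that this is optimal [7].

Several certificates do look at a computed solution. The test of [9] relies on incoherence or restricted eigenvalue bounds for the whole dictionary. The exact recovery condition of [18] certifies the success of $\ell_1$-minimization, but does not exclude other sparse signals fitting the data. The relaxation of [17] certifies optimality for a ridge-penalized objective. We know of no earlier honest polynomial-time procedure that attains the noise level on wide Gaussian matrices for $s\ge m^{1/2+\eta}$, $\eta>0$.

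**Our contribution.** Let $x_{[1]}\le\dots\le x_{[s]}$ be the $s$ largest magnitudes of the entries of $x$, in *increasing* order, and let $\tau=2\sigma\sqrt{\ln(2n/\epsilon)}$. For $\bar m>0$ put
$$k_*(x)=\max\Big\{k\in\mathbf N:\ \frac{\sqrt{\bar m}}{60}<k\le s,\quad x_{[k]}<20\tau+\frac{60R\,k^{3/4}}{\sqrt{\bar m}}\Big\},\qquad\max\emptyset=0. \tag{2}$$
Call $A$ *Gaussian* if its entries are independent $\mathcal N(0,1/m)$, and take $\bar m=m/(100\ln n)$ in this case.

1. We give an honest polynomial-time procedure with radii $\widehat r_2$ and $\widehat r_\infty$ for the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ (Proposition 3.1). For a typical Gaussian matrix and every $x\in\mathcal X^s$, with probability at least $1-\epsilon$,
$$\widehat r_2\le9\tau\sqrt s+3R\sqrt{k_*(x)},\qquad\text{and}\qquad\widehat r_\infty\le9\tau\ \text{ if }k_*(x)=0$$
(Proposition 4.2). For signals with $s$ entries of order $R\gg\tau$, one has $k_*(x)=0$ up to $s\asymp\bar m^{2/3}$.

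2. Let $s=m^\alpha$ with $2/3<\alpha<1$, and let $n\ge m^2$. Under a conjecture of Brennan and Bresler [2], no honest polynomial-time procedure improves on the trivial radius by more than a constant factor. This holds on Gaussian matrices, for a signal whose nonzero entries are polynomially larger than $\sigma$ (Proposition 5.1).

3. For signals with $\|x\|_\infty\le R/2$, the thresholds in (2) are matched, up to logarithmic factors, by a lower bound against low-degree polynomials (Proposition 5.2 and Observation 5.1). For general magnitudes we prove this restricted lower bound only, and have no reduction from planted clique.

The exponent arises as follows. Suppose the fit has support $S$, with $|S|=s$. A rival $s$-sparse signal that uses $k$ new columns must drop $k$ fitted ones, and its new coefficients are at most $R$. The new columns can imitate the dropped ones only through the matrix $M$ of their regression coefficients on the fitted columns. Since $M$ has only $s$ rows, the off-diagonal entries of $M^TM$ are typically of order $\sqrt s/m$. A sum of $s$ of them is small when $s^{3/2}\ll m$.

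**Organization of the paper.** Section 2 contains notation and two basic observations. The procedure is defined and shown to be honest in Section 3, and its radii are bounded in Section 4. The lower bounds are in Section 5. Two standard calculations are deferred to the appendix.

## 2 Preliminaries

### 2.1 Observation scheme and notation

Throughout, $n\ge\max(2s,3)$. Running times refer to real arithmetic with access to uniform and Gaussian random variables.

In Sections 2–4 the noise may be any sub-Gaussian vector, that is, $\mathbf E e^{h^T\xi}\le e^{\sigma^2\|h\|_2^2/2}$ for all $h$. Its law may depend on $x$. We use only the consequence
$$\|h\|_2^2\le2\ \Longrightarrow\ \mathrm{Prob}\{|h^T\xi|>\tau\}\le\epsilon/n. \tag{3}$$

For a matrix $Y$, we write $Y_J$ for its columns indexed by $J$, $Y_{JJ'}$ for a submatrix, $Y^+$ for the pseudoinverse and $\|Y\|$ for the spectral norm. Vectors indexed by a subset of $\{1,\dots,n\}$ are extended by zeros when needed. The sum of the $t$ largest magnitudes in $v$ is $\|v\|_{t,1}$. It equals $\|v\|_1$ when $t$ exceeds the dimension.

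A set $J\subset\{1,\dots,n\}$ is *regular* if $A_J^TA_J\succeq\frac12I$. The empty set is regular, and subsets of regular sets are regular.

### 2.2 Starting points

The support we select will depend on the noise. We therefore compare our estimate with an oracle estimate, which is never computed.

Given $A$ and $x\in\mathcal X^s$, fix a set $I\supset\mathrm{supp}\,x$ with $|I|=s$, and a regular subset $I_0\subset I$ of the largest possible size. Put
$$x^o=x+A_{I_0}^+\xi,\qquad r^o=\omega-Ax^o,\qquad\Xi[x]=\{\xi:\ \|x^o-x\|_\infty\le\tau,\ \|A^Tr^o\|_\infty\le\tau\}.$$

**Observation 2.1.** *The vector $A^Tr^o$ vanishes on $I_0$. If $\|a_j\|_2^2\le2$ for all $j$, then $\mathrm{Prob}\{\xi\in\Xi[x]\}\ge1-\epsilon$.*

**Proof.** The vector $r^o$ is the projection of $\xi$ onto the orthogonal complement of the columns of $A_{I_0}$. This gives the first claim. The rows of $A_{I_0}^+$ have squared norms at most 2, because $I_0$ is regular. Hence $\Xi[x]$ is defined by $|I_0|+(n-|I_0|)=n$ fixed linear forms of $\xi$, and (3) applies to each of them. ∎

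Fix a *depth* $d\in\{1,\dots,s\}$. For a matrix $Y$ with $n-s$ columns and $1\le\ell\le s$, let $d_\ell=\min(d,\ell)$ and
$$\Lambda_\ell(Y)=\frac1{d_\ell}\max\big\{\|Y^TYv\|_{\ell,1}:\ v\in\{0,\pm1\}^{n-s},\ \|v\|_1=d_\ell\big\},\qquad\Lambda_0(Y)=0.$$
Enumeration computes this in time $n^{O(d)}$. The main case is $d=1$, where $\Lambda_\ell(Y)$ is the largest $\|\cdot\|_{\ell,1}$-norm of a column of $Y^TY$, a variant of the cumulative coherence of [18]. Larger depths play the role of the partial enumeration in [14].

**Observation 2.2.** *For every $\ell$-sparse $v$ one has $\|Yv\|_2^2\le\ell\Lambda_\ell(Y)\|v\|_\infty^2$. Moreover,*
$$\Lambda_\ell(Y)\le\sqrt{\ell/d_\ell}\ \max_{|J|\le\ell}\|Y_J\|^2. \tag{4}$$

**Proof.** By convexity it suffices to treat $v\in\{0,\pm1\}^{n-s}$ with exactly $\ell$ nonzero entries. Such a $v$ is $\ell/d_\ell$ times the average of its restrictions $v'$ to the $d_\ell$-element subsets of its support. For each restriction, $v^TY^TYv'\le d_\ell\Lambda_\ell(Y)$, which proves the first claim.

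For (4), write $\|Y^TYv\|_{\ell,1}=(Yu)^TYv$ with an $\ell$-sparse $u\in\{0,\pm1\}^{n-s}$, and apply the Cauchy–Schwarz inequality. ∎

## 3 Confidence bounds valid for every sensing matrix

### 3.1 The construction

If some $\|a_j\|_2^2$ exceeds 2, or if Step 1 meets a set that is not regular, we return $\widehat x=0$, $\widehat r_\infty=2R$ and $\widehat r_2=2R\sqrt s$. Otherwise we carry out three steps.

**Step 1: selecting a support.** This is an exchange method in the spirit of [10]. Start from $S=\{1,\dots,s\}$. For the current $S$ compute
$$\bar x=A_S^+\omega,\qquad q=A^T(\omega-A\bar x).$$
Stop if $\|q\|_\infty\le4\tau$, or if $N=\lceil8s\ln(3+\|\omega\|_2^2/(s\tau^2))\rceil$ exchanges have been made. Otherwise remove from $S$ an index minimizing $|\bar x_i|$, add an index maximizing $|q_j|$, and repeat. The added index is new because $q_S=0$.

**Step 2: bounding the number of missed indices.** Let $S$ be the final set and $\bar S$ its complement. Put
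$$G=A_S^TA_S,\qquad M=G^{-1}A_S^TA_{\bar S}.$$
For $\ell=1,\dots,s$ let $b_\ell=\bar x_{[\lceil\ell/2\rceil]}$. We say that $\ell$ is *excluded* if $b_\ell>0$ and
$$\frac{4\tau}{b_\ell}+(R+\tau)\sqrt{2\Lambda_\ell(W_\ell M)}<1,\qquad W_\ell=\mathrm{Diag}\Big\{\frac1{\max(|\bar x_i|,b_\ell)}:\ i\in S\Big\}. \tag{5}$$
Let $\bar k$ be the largest $\ell$ that is not excluded, or $\bar k=0$ if all are excluded.

**Step 3: computing the radii.** Put
$$E=A^TA-I_n,\qquad F=E-E_SG^{-1}E_S^T,\qquad\mu=\max_i\|\mathrm{Row}_i[F]\|_{3\bar k,1}.$$
Obtain $\widehat x$ by clipping the entries of $\bar x$ to $[-R,R]$, and set
$$\widehat r_\infty=\min\Big\{2R,\ \tau+\frac{\tau+\|q\|_\infty}{(1-\mu)_+}\Big\},$$
$$\widehat r_2=\min\Big\{\sqrt s\,\widehat r_\infty+\delta_S,\ \ 2R\sqrt s,\ \ \tau\sqrt s+\sqrt{\bar k}\Big[3\tau+(R+\tau)\big(1+\sqrt{\Lambda_{\bar k}(M)}\big)\Big]\Big\}, \tag{6}$$
where $\delta_S=(\sqrt{s+\bar k}-\sqrt s)\,\widehat r_\infty$ accounts for the missed indices. Division by zero gives $+\infty$.

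For fixed $d$, the running time is polynomial in $m$, $n$ and $\ln(2+\|\omega\|_2/\tau)$.

When $\mu<1$ we sharpen (6) by also taking the minimum with
$$\tau\sqrt s+\sqrt{\bar k}\Big[3\tau+\frac{\tau+\|q\|_\infty}{1-\mu}\big(1+\sqrt{\Lambda_{\bar k}(M)}\big)\Big]. \tag{7}$$
From now on $\widehat r_2$ denotes this final value.

### 3.2 Risk analysis

**Proposition 3.1.** *For every $A$ and every $x\in\mathcal X^s$, with probability at least $1-\epsilon$,*
$$\|\widehat x-x\|_\infty\le\widehat r_\infty\quad\text{and}\quad\|\widehat x-x\|_2\le\widehat r_2.$$
*On the same event, if Step 2 is reached, at most $\bar k$ nonzero entries of $x$ lie outside $S$.*

**Proof.** The radii $2R$ and $2R\sqrt s$ are always valid, since $\widehat x,x\in\mathcal X^s$. Clipping does not increase the error in any coordinate. By Observation 2.1, it suffices to bound $\bar x-x$ when $\xi\in\Xi[x]$ and $S$ is regular. Put
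$$T=I\setminus S,\quad U=S\setminus I,\quad k=|T|=|U|,\quad z=x^o-\bar x,\quad w=A^TAz=q-A^Tr^o.$$
Then $z_U=-\bar x_U$. Also, $z_{\bar S}$ is supported on $T$, and $\|z_{\bar S}\|_\infty\le R+\tau$.

The set $I\cap S$ is regular, so $|I_0|\ge s-k$ and $|S\setminus I_0|\le2k$. Since $q_S=0$, the vector $w_S$ is therefore $2k$-sparse, with $\|w_S\|_\infty\le\tau$. The equations $w=A^TAz$ indexed by $S$ give
$$z_S=G^{-1}w_S-Mz_{\bar S},\qquad\|G^{-1}w_S\|_2\le2\sqrt{2k}\,\tau. \tag{8}$$

*Missed indices.* Suppose $k\ge1$ and $b_k>0$. Fewer than $k/2$ indices $i\in S$ have $|\bar x_i|<b_k$. Hence at least $k/2$ indices of $U$ have $|z_i|=|\bar x_i|\ge b_k$. By (8) and Observation 2.2,
$$\sqrt{k/2}\le\|W_kz_S\|_2\le\frac{2\sqrt{2k}\,\tau}{b_k}+(R+\tau)\sqrt{k\Lambda_k(W_kM)}.$$
So (5) fails at $\ell=k$. In all cases, then, $k\le\bar k$.

*Uniform norm.* Let $y$ agree with $w$ on $S$ and with $z$ on $\bar S$. This vector is $3\bar k$-sparse. Since $w-z=Ez$, the vector $y-z$ equals $E_S^Tz$ on $S$ and zero elsewhere. It follows that $E_S^Ty=GE_S^Tz$, and
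$$Fy=Ey-E_SE_S^Tz=Ez=w-z.$$
Consequently
$$\|w-z\|_\infty\le\mu\|y\|_\infty\le\mu(\|w\|_\infty+\|w-z\|_\infty).$$
When $\mu<1$ this yields
$$\|z\|_\infty\le\frac{\|w\|_\infty}{1-\mu}\le\frac{\tau+\|q\|_\infty}{1-\mu}. \tag{9}$$
Adding $\|x^o-x\|_\infty\le\tau$ justifies $\widehat r_\infty$.

*Euclidean norm.* The vector $\widehat x-x$ is $(s+\bar k)$-sparse, which justifies the first term in (6). By (8) and Observation 2.2,
$$\|z\|_2\le\sqrt{\bar k}\Big[3\tau+\|z_{\bar S}\|_\infty\big(1+\sqrt{\Lambda_{\bar k}(M)}\big)\Big].$$
Add $\|x^o-x\|_2\le\tau\sqrt s$. Bounding $\|z_{\bar S}\|_\infty$ by $R+\tau$ gives the last term in (6), and bounding it by (9) gives (7). ∎

**Remark.** If $\xi\in\Xi[x]$ and $\bar k=0$, then $S=I=I_0$ and $\bar x=x^o$. For a given linear form $g^Tx$ we may thus report the interval
$$g^T\bar x\pm\sigma\sqrt{2\ln(2/\epsilon)\,g_S^TG^{-1}g_S}$$
when $\bar k=0$, and the whole line otherwise. This is the interval one would use if the support were known. Its coverage is at least $1-2\epsilon$ for every $A$.

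## 4 Bounding the radii

### 4.1 Preliminaries

In this section $A$ satisfies the restricted isometry condition
$$\|A_J^TA_J-I\|\le\sqrt{|J|/\bar m}\quad\text{whenever }|J|\le\bar m. \tag{RI}$$
The procedure neither knows $\bar m$ nor verifies (RI). By Lemma A.1, a Gaussian matrix satisfies (RI) with $\bar m=m/(100\ln n)$ with probability at least $1-1/n$. The statements below are deterministic, so the signal may depend on $A$. We keep the notation of the preceding proof.

**Lemma 4.1.** *Let (RI) hold, $s\le\bar m/800$ and $\xi\in\Xi[x]$. Then the procedure reaches Step 2 with $\|q\|_\infty\le4\tau$, and*
$$\|z\|_2\le6\sqrt k\,\tau,\qquad\|x_T\|_2\le7\sqrt k\,\tau,\qquad\max_{|J|\le s}\|M_J\|^2\le8s/\bar m. \tag{10}$$

**Proof.** By (RI), $\|A_J^TA_J-I\|\le1/20$ whenever $|J|\le2s$. In particular, the procedure does not abort, and $I_0=I$.

Consider any set $S$ met in Step 1. Let $J=S\cup I$ and $p=\max(\|q\|_\infty,\tau)$. Both vectors $q\pm A^Tr^o$ vanish on $S\cap I$. Their magnitudes are at most $\tau$ on $U$ and at most $p$ on $T$. From $w_J=A_J^TA_Jz_J$ we get
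$$\|z\|_2\le\frac{\sqrt{2k}\,p}{0.95}\le1.5\sqrt k\,p,\qquad\|z_J-w_J\|_2\le0.075\sqrt k\,p. \tag{11}$$

Suppose $p>4\tau$. Then $k\ge1$, since $S=I$ would give $q=A^Tr^o$. By (11), the removed index $i$ satisfies
$$|\bar x_i|\le\|z_U\|_2/\sqrt k\le\tau+0.075p\le p/3.$$
Let $j$ be the added index. The vector $\bar x+q_je_j-\bar x_ie_i$ is supported on the new set. Hence the exchange lowers the squared residual by at least
$$2p^2-1.05(p^2+p^2/9)\ge p^2/2.$$

Put $\Phi=\|\omega-A\bar x\|_2^2-\|r^o\|_2^2+3s\tau^2$. We have
$$\Phi-3s\tau^2=z^T(q+A^Tr^o)\le3sp^2,$$
$$\Phi-3s\tau^2=\|Az\|_2^2+2z^TA^Tr^o\ge0.95\|z\|_2^2-2\sqrt k\,\tau\|z\|_2\ge-2s\tau^2.$$
Thus $\Phi\ge s\tau^2$ always, while $\Phi\le4sp^2$ when $p>4\tau$. Each exchange therefore multiplies $\Phi$ by at most $1-1/(8s)$. Initially $\Phi\le\|\omega\|_2^2+3s\tau^2$, so fewer than $N$ exchanges occur, and Step 1 stops with $p\le4\tau$.

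The first inequality in (10) now follows from (11). The second follows from $z_T=x_T^o$. For the third, use $\|G^{-1}\|\le2$ and $\|A_S^TA_J\|\le\sqrt{2s/\bar m}$ for $J\subset\bar S$ with $|J|\le s$. ∎

### 4.2 Certifying the support

**Proposition 4.1.** *Let (RI) hold, let $\xi\in\Xi[x]$, and suppose that $x\in\mathcal X^s$ satisfies*
$$x_{[1]}\ge8\tau+\frac{30R\,s^{3/4}}{d^{1/4}\sqrt{\bar m}}.$$
*Then the procedure of depth $d$ returns $S=\mathrm{supp}\,x$, $\bar k=0$ and $\widehat r_\infty\le3\tau$.*

**Proof.** Since $x_{[1]}\le R$ and $d\le s$, we have $s\le\bar m/900$ and $\tau\le R$. By (10), $\sqrt k\,x_{[1]}\le7\sqrt k\,\tau$, which forces $k=0$. Hence $\bar x=x^o$, $\|q\|_\infty\le\tau$, and $b_\ell\ge x_{[1]}-\tau$ for all $\ell$.

By (4) and (10), the left-hand side of (5) is at most
$$\frac{4\tau+8R\,s^{3/4}d^{-1/4}\bar m^{-1/2}}{x_{[1]}-\tau}<1.$$
Every $\ell$ is excluded, so $\bar k=0$ and $\mu=0$. ∎

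For entries of order $R\gg\tau$, depth 1 suffices up to $s\asymp\bar m^{2/3}$. From there up to $s\asymp\bar m$, the support is certified in time $n^{O(s^3/\bar m^2)}$. This compares with $n^{\tilde O(s^2/m)}$ for certifying the matrix [14].

### 4.3 Arbitrary signals

**Proposition 4.2.** *Let (RI) hold, $x\in\mathcal X^s$ and $\xi\in\Xi[x]$. For any depth $d$, in particular $d=1$,*
$$\widehat r_2\le9\tau\sqrt s+3R\sqrt{k_*(x)}.$$
*If $k_*(x)=0$, then also $\widehat r_\infty\le9\tau$.*

**Proof.** Write $k_*=k_*(x)$. If $k_*=s$, the bound $\widehat r_2\le2R\sqrt s$ suffices. Otherwise either $s\le\sqrt{\bar m}/60$, or $R\ge x_{[s]}\ge60Rs^{3/4}/\sqrt{\bar m}$. In both cases
$$s^{3/2}\le\bar m/3600, \tag{12}$$
so Lemma 4.1 applies. Put $K=\max(k_*,\lfloor\sqrt{\bar m}/60\rfloor)$. By (2),
$$x_{[j]}\ge20\tau+60Rj^{3/4}/\sqrt{\bar m}\qquad(K<j\le s). \tag{13}$$

**1°. The fitted magnitudes.** If $k\ge1$, at least $k/2$ entries of $x_T$ have magnitude at least $x_{[\lceil k/2\rceil]}$. By (10), $x_{[\lceil k/2\rceil]}\le7\sqrt2\,\tau$, and (13) gives $k\le2K$.

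Thus $\|z\|_2^2\le72K\tau^2$, so at most $K$ entries of $z$ exceed $9\tau$ in magnitude. In all other coordinates, $\bar x$ and $x$ differ by at most $10\tau$. It follows that $\bar x_{[j]}\ge x_{[j-K]}-10\tau$ for $j>K$. With (13), this gives
$$\bar x_{[j]}\ge10\tau+30Rj^{3/4}/\sqrt{\bar m}\qquad(2K<j\le s). \tag{14}$$

**2°. Submatrices of $F$.** By (RI) and $\|G^{-1}\|\le2$,
$$\|F_{JJ'}\|\le\sqrt{\frac{|J|+|J'|}{\bar m}}+\frac{8s}{\bar m}\qquad(|J|,|J'|\le3s). \tag{15}$$
This also bounds submatrices of $M$, because $F_{S\bar S}=(I-E_{SS}G^{-1})E_{S\bar S}=M$.

**3°. Every $\ell$ with $4K<\ell\le s$ is excluded.** Put $t_h=2^h\lceil\ell/2\rceil$ for $h\ge0$. By (12), $s^2\le s^{9/4}\le\bar m^{3/2}/60^3$. Therefore
$$t_h>2K,\qquad t_h>\sqrt{\bar m}/60\ge64s^2/\bar m.$$
Rank the indices of $S$ by increasing $|\bar x_i|$. Let $S_0$ consist of the ranks below $2t_0$, and let $S_h$, $h\ge1$, consist of the ranks in $[t_h,2t_h)$. On a nonempty $S_h$, the diagonal entries of $W_\ell$ are at most $1/\bar x_{[t_h]}$.

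For $J\subset\bar S$ with $|J|\le\ell$ we have $|S_h|+|J|\le4t_h$. So (15) gives $\|M_{S_hJ}\|\le3\sqrt{t_h/\bar m}$. Using (14),
$$\|W_\ell M_J\|^2\le\sum_{h\ge0}\frac{9t_h/\bar m}{900R^2t_h^{3/2}/\bar m}=\frac1{100R^2}\sum_{h\ge0}t_h^{-1/2}\le\frac1{20R^2\sqrt\ell}.$$
By (4), $\Lambda_\ell(W_\ell M)\le1/(20R^2)$. Also $b_\ell\ge10\tau$ by (14), and $R\ge20\tau$ by (13). The left-hand side of (5) is thus at most $0.4+1.05\sqrt{0.1}<1$.

**4°. The radii.** We have shown that $\bar k\le\min(4K,s)$. By (4), (10) and (12),
$$\Lambda_{\bar k}(M)\le8s^{3/2}/\bar m\le1/400.$$

If $k_*>0$, then $K=k_*$, and the last term in (6) is at most $6\tau\sqrt s+3R\sqrt{k_*}$.

If $k_*=0$, then $t:=3\bar k\le\min(\sqrt{\bar m}/5,\,3s)$. By (15) and (12),
$$\mu\le\sqrt t\Big(\sqrt{2t/\bar m}+\frac{8s}{\bar m}\Big)\le\frac{\sqrt2}5+\frac{8\sqrt3}{3600}<0.29.$$
Hence $\widehat r_\infty\le\tau+5\tau/0.71\le9\tau$.

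It remains to bound $\widehat r_2$ when $k_*=0$. For this we use one more valid radius, available whenever Step 2 is reached and $\mu<1$:
$$\tau\sqrt s+\frac{\sqrt{\bar k}\,\big(\sqrt3\,\tau+\|q\|_\infty\big)}{1-\mu}\Big(1+\sqrt{\Lambda_{\bar k}(M)}\Big)+\|G^{-1}-I\|\sqrt{2\bar k}\,\tau. \tag{16}$$
We include (16) in the minimum defining $\widehat r_2$, and check that this preserves Proposition 3.1 for every $A$.

In the notation of that proof, let $J$ be the union of $T$ and the support of $w_S$, so that $|J|\le3k$. The symmetric matrix $F_{JJ}$ has absolute row sums at most $\mu$, hence $\|F_{JJ}\|\le\mu$. The vector $y_J-w_J$ equals $-(Fy)_T$ on $T$ and zero elsewhere. Therefore
$$\|y\|_2\le\frac{\|w_J\|_2}{1-\mu}\le\frac{\sqrt{\bar k}\,(\sqrt3\,\tau+\|q\|_\infty)}{1-\mu}.$$
By (8), $z-y$ equals $(G^{-1}-I)w_S-Mz_{\bar S}$ on $S$ and zero elsewhere. Observation 2.2 and (9) bound $\|Mz_{\bar S}\|_2$, and adding $\|x^o-x\|_2\le\tau\sqrt s$ shows that (16) is valid.

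In the present case $\mu<0.29$, $\|q\|_\infty\le4\tau$, $\|G^{-1}-I\|\le1/50$ and $\bar k\le s$. Put $\kappa=\bar k/s\le1$. Then (16) is at most
$$\tau\sqrt s\,\Big(1+\frac{6.02\sqrt\kappa}{1-\mu}+0.03\Big).$$
If $\kappa\le0.88$, this is at most $9\tau\sqrt s$.

For the remaining range we sharpen the bound on $\|w_J\|_2$. At most $2k$ of its entries lie in $S$, each of magnitude at most $\tau$, and $k$ lie in $T$. So $\sqrt3\,\tau+\|q\|_\infty$ in (16) may be replaced, for every $A$, by the smaller number $\sqrt{2\tau^2+(\tau+\|q\|_\infty)^2}$, which still dominates the numerator in (9). We adopt this form of (16). The number is at most $\sqrt{27}\,\tau$ here, and for all $\kappa\le1$ we obtain
$$\widehat r_2\le\tau\sqrt s\,\Big(1+\frac{1.05\sqrt{27}}{0.71}+0.03\Big)\le9\tau\sqrt s.\qquad∎$$

**Examples.** Let $x_{[k]}=\frac R2(k/s)^\beta$ with fixed $\beta\ge0$, and let the noise be small enough for the term $20\tau$ in (2) to be negligible. Then $k_*(x)=0$ up to
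$$s\asymp\bar m^{2/3}\quad\text{if }\beta\le\tfrac34,\qquad\qquad s\asymp\bar m^{\frac12+\frac1{8\beta}}\quad\text{if }\beta\ge\tfrac34.$$
Evenly spread magnitudes ($\beta=1$) give the exponent $5/8$.

If $s$ exceeds the true number of nonzero entries by $k$, then $x_{[k]}=0$. The condition $k_*(x)=0$ thus tolerates an overestimate of order $\sqrt{\bar m}$ and no more. Proposition 5.2 indicates that this restriction is intrinsic.

## 5 Limits of performance

### 5.1 The exponent $2/3$

In the *$k$-part bipartite planted clique problem* [2], one observes an $N_1\times N_2$ binary matrix whose rows are split into $K_1$ equal blocks. Under $H_0$ the entries are independent fair bits. Under $H_1$ one chooses a uniformly random row in each block and a uniformly random set of $K_2$ columns, and overwrites the resulting submatrix with ones. We use the conjecture of [2, Conjecture 2.3] for this problem in the following form.

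> **(BPC)** Let $N_1,N_2\to\infty$ be polynomially related, with $K_i=o(\sqrt{N_i})$ for $i=1,2$. Then the two error probabilities of any randomized polynomial-time test sum to at least $1-o(1)$.

**Proposition 5.1.** *Assume (BPC). Fix $\alpha\in(2/3,1)$ and $0\le\eta<(3\alpha-2)/4$. Let $m\to\infty$ with*
$$s=\lfloor m^\alpha\rfloor,\qquad m^2\le n\le m^{O(1)},\qquad Rm^{-\eta}\le\sigma\le R.$$
*Let the first $s$ entries of $x$ equal $R/2$ and the others be zero. Take either $\|z\|=|z_1|$ and $\varrho=R/4$, or $\|z\|=\|z\|_\theta$ and $\varrho=\frac R4(s/2)^{1/\theta}$, where $1\le\theta\le\infty$.*

*Then for Gaussian $A$ and independent $\xi\sim\mathcal N(0,\sigma^2I_m)$, every polynomial-time procedure that is honest for $\|\cdot\|$ satisfies*
$$\mathrm{Prob}\{\widehat r<\varrho\}\le2\epsilon+o(1).$$

When $R>16\tau$, Lemma 4.1 shows that Step 1 recovers the support of this signal exactly. The obstruction lies in certifying the answer.

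**Proof.** Rescale so that $R=2$. We turn a clique instance into a pair $(A,\omega)$. Under $H_0$ the pair will have essentially the law in the statement. Under $H_1$ it will be essentially a legitimate observation of a signal far from $x$.

**1°. Parameters.** Choose $\eta'\in(0,1/2)$ with $\alpha(3/2-\eta')>1+2\eta$. Let $N_1$ and $K_1$ be the largest powers of 2 not exceeding $s$ and $N_1^{1/2-\eta'}$, respectively. Put
$$L=N_1/K_1,\qquad K=K_2=N_1/2,\qquad N_2=\lfloor(n-s)/3\rfloor.$$
These parameters are admissible in (BPC). Further, put
$$\beta=\frac1{\ln n},\qquad\gamma=\frac{\sigma\beta/2}{1+K\beta^2/(4m)},\qquad\vartheta=\frac{2\sqrt{Lm}}{K\gamma}.$$
Then $\gamma\le1$. Also $\vartheta^2=16m/(N_1K_1\gamma^2)$ decays polynomially in $m$, so $\vartheta\le\beta$ for large $m$.

**2°. Adding a known planted row.** Draw a new row, numbered 0, of $n-s$ fair bits indexed by $\{s+1,\dots,n\}$. With probability $1-o(1)$ it has at least $N_2$ ones. Place the input columns below a uniformly chosen set of $N_2$ of these ones, and fill the other columns with fresh fair bits. If there are too few ones, use fresh bits throughout. Under $H_0$ all bits are independent and fair.

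Under $H_1$, let $T$ be the positions of the planted columns. Compare with the law in which $T$ is uniform and row 0 is a planted row. In both laws, the set of ones in row 0 is uniform given its size, and $T$ is a uniform $K$-subset of it. The total variation distance is therefore at most $o(1)$ plus the distance between $\mathrm{Bin}(n-s,\frac12)$ and $K+\mathrm{Bin}(n-s-K,\frac12)$. The latter tends to zero because $K=o(\sqrt n)$.

**3°. Passing to Gaussian entries** (cf. [15]). For $0<t\le\beta$, let $f_1$ be the density of $\mathcal N(t,1)$ conditioned on $(-\infty,1/(2t)]$, and let $\varphi$ be the standard normal density. For large $n$ we have $f_1\le(1+o(1))e^{1/2}\varphi\le2\varphi$. Hence $f_0=2\varphi-f_1$ is a density, and both densities can be sampled by rejection.

Replace each bit $e$ by an independent draw from $f_e$, using $t=\beta$ in row 0 and $t=\vartheta$ elsewhere. A fair bit becomes exactly $\mathcal N(0,1)$. A planted bit becomes $\mathcal N(t,1)$ up to total variation $e^{-(\ln n)^2/10}$. These errors sum to $o(1)$.

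**4°. Spreading the planted rows** (a Bernoulli rotation, cf. [2]). Multiply each block of $L$ rows by $L^{-1/2}$ times the Sylvester–Hadamard matrix of order $L$. Each column of that Hadamard matrix starts with $+1$ and has at least $L/2$ entries equal to $+1$.

We obtain columns $y_j\in\mathbf R^{N_1+1}$, $j>s$. Under $H_0$ they are independent standard normal vectors. Under $H_1$, up to total variation $o(1)$, they are independent given $(u,T)$, with
$$y_j\sim\mathcal N\big(\mathbf 1_{j\in T}\,[\beta;\ \vartheta L^{-1/2}u],\ I\big).$$
Here $u\in\{\pm1\}^{N_1}$ has $u_1=1$ and at least $K$ entries equal to $+1$.

**5°. Building the instance.** Draw independent $a_1,\dots,a_s\sim\mathcal N(0,I_m/m)$ and $g\sim\mathcal N(0,I_m)$. Put
$$\omega=a_1+\dots+a_s+\sigma g,\qquad V=\tfrac12\big[g/\sqrt m,\ a_1,\dots,a_{N_1}\big].$$
Since $N_1=o(m)$, we have $\|V\|\le1$ with probability $1-o(1)$. On this event define
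$$\sqrt m\,a_j=Vy_j+(I-VV^T)^{1/2}g_j',\qquad j>s,$$
with fresh standard normal $g_j'$. Otherwise draw these columns as fresh Gaussian ones.

Under $H_0$ the new columns are Gaussian and independent of $a_1,\dots,a_s,g$. So $(A,\omega)$ has the law in the statement.

**6°. The signal under $H_1$.** Put $\beta'=\beta/(2\sqrt m)$. Up to total variation $o(1)$,
$$\sqrt m\,a_j=g_j+\mathbf 1_{j\in T}\Big(\beta'g+\frac{\vartheta}{2\sqrt L}Au\Big),\qquad j>s,$$
where the $g_j$ are independent standard normal vectors, independent of $(a_1,\dots,a_s,g,u,T)$.

Given $(u,T)$, the matrix $A$ carries information about $g$ only through the $K$ vectors $\beta'g+g_j$, $j\in T$. Conditionally on $(A,u,T)$, the vector $g$ is therefore normal with covariance $(1+K\beta'^2)^{-1}I_m$, and
$$\sigma\,\mathbf E[g\mid A,u,T]=\frac{\sigma\beta'}{1+K\beta'^2}\Big(\sqrt m\,A\mathbf 1_T-\frac{K\vartheta}{2\sqrt L}Au\Big)=A(\gamma\mathbf 1_T-u).$$
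(Regression on a planted Gaussian spike is also used in [3].) Thus, conditionally on $(A,u,T)$,
$$\omega\sim\mathcal N(Ax',\rho^2I_m),\qquad x'=x-u+\gamma\mathbf 1_T,\qquad\rho\le\sigma.$$
The entries of $x'$ lie in $[0,2]$. Subtracting $u$ removes at least $K$ nonzero entries from $x$, and $T$ adds $K$, so $x'\in\mathcal X^s$. Also $x_1'=0$ and $\|x-x'\|_\theta\ge N_1^{1/\theta}$, so $\|x-x'\|\ge2\varrho$.

**7°. The test.** Run the procedure on $(A,\omega)$, and accept $H_0$ exactly when $\|\widehat x-x\|\le\widehat r<\varrho$.

Under $H_0$, honesty shows that the test accepts with probability at least $\mathrm{Prob}\{\widehat r<\varrho\}-\epsilon$. Under $H_1$, acceptance implies $\|\widehat x-x'\|>\widehat r$. Applying (1) conditionally on $(A,u,T)$, this has probability at most $\epsilon+o(1)$. The claim now follows from (BPC). ∎

### 5.2 The dependence on the magnitudes

We now plant a rival for an arbitrary signal. The use of planting to study certification follows [1, 7]. Our planted matrix leaves the joint law of the columns in $I$ unchanged, as in sparse canonical correlation models [8]. This is needed because the observation may reveal $I$.

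Let $x\in\mathcal X^s$ and suppose
$$16\le k\le s\le m,\qquad n\ge s+k^2,\qquad x_{[k]}\le R/2,\qquad0<\rho\le\sigma.$$
Let $U\subset I$ index the $k$ smallest magnitudes of $x_I$. Define $u$ by $u_i=\varepsilon_ix_i$ for $i\in U$, with independent random signs $\varepsilon_i$, and $u_i=0$ elsewhere. Let $v=R\mathbf 1_T$, where $T$ is a uniformly random subset of the complement of $I$, of size $k'=\lfloor k/4\rfloor\ge k/5$.

With independent Gaussian matrices $A,\widetilde A$ and $\varkappa=\min\{1,\rho/(Rk)\}$, put
$$A'=\sqrt{1-\varkappa^2}\,\Big(A+\frac{A(u-v)v^T}{\|v\|_2^2}\Big)+\varkappa\widetilde A.$$
The last term prevents an exact linear relation among the columns, which lattice methods could exploit. Let $P_0$ and $P_1$ be the laws of $(A,Ax+\xi)$ and $(A',A'x+\xi)$, with independent $\xi\sim\mathcal N(0,\rho^2I_m)$.

**Proposition 5.2.** (i) *Every procedure that is honest for $\|\cdot\|_\theta$, whatever its running time, satisfies*
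$$P_1\big\{\widehat r\ge\tfrac R2(k/5)^{1/\theta}\big\}\ge1-2\epsilon-2/\sqrt k.$$

(ii) *There are absolute constants $c,C>0$ with the following property. Put*
$$D_*=\min\Big\{\frac{k^2}m,\ \frac{k^3R^4}{m^2x_{[k]}^4}\Big\}.$$
*Every polynomial $f$ of degree at most $D\le cD_*$ in the entries of the matrix and the observation satisfies*
$$|\mathbf E_{P_1}f-\mathbf E_{P_0}f|\le C(D/D_*)^{1/4}\sqrt{\mathrm{Var}_{P_0}f}.$$

**Proof.** (i) Let $x'=x-u+v$. Its entries are bounded by $R$. It is $s$-sparse if at least $k/4$ of the signs are positive, which fails with probability at most $e^{-k/8}$.

Next, $A'(x'-x)=\varkappa\widetilde A(v-u)$ has expected Euclidean norm at most $\varkappa R\sqrt k\le\rho/\sqrt k$. So the expected total variation distance between $\mathcal N(A'x,\rho^2I)$ and $\mathcal N(A'x',\rho^2I)$ is at most $1/(2\sqrt k)$.

By (1), the reported ball contains both $x$ and $x'$ with $P_1$-probability at least $1-2\epsilon-2/\sqrt k$. Finally, $\|x-x'\|_\theta\ge R(k/5)^{1/\theta}$.

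(ii) Averaging $f$ over $\xi$ gives a polynomial in the matrix alone. This keeps both means and increases neither the degree nor the variance, so we may assume $f$ is such a polynomial.

Put $p=u/\|v\|_2$, $e=v/\|v\|_2$ and $\chi=1-\|p\|_2^2$. The number $\chi$ is nonrandom and lies in $[-\frac14,1]$. Given $(u,v)$, the rows of $\sqrt mA'$ are independent $\mathcal N(0,I+\Delta)$, where
$$\Delta=(1-\varkappa^2)(pe^T+ep^T-\chi ee^T).$$
Let $(p',e',T',\Delta')$ be an independent copy. By Lemma A.2,
$$\frac{(\mathbf E_{P_1}f-\mathbf E_{P_0}f)^2}{\mathrm{Var}_{P_0}f}\le\sum_{1\le j\le D/2}\mathbf E\,[t^j]\det(I-t\Delta\Delta')^{-m/2}, \tag{17}$$
where $[t^j]$ denotes the coefficient of $t^j$.

Put $a=p^Tp'$ and $b=e^Te'=Z/k'$, where $Z=|T\cap T'|$. Since $p^Te'=e^Tp'=0$, the nonzero eigenvalues of $\Delta\Delta'$ are those of
$$(1-\varkappa^2)^2\begin{bmatrix}0&b\\a&-\chi b\end{bmatrix}^2.$$
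Their moduli are at most $(b+\sqrt{|a|b})^2\le\lambda:=2b^2+2|a|b$. As $j\le m$, the $j$th term of (17) is at most
$$\binom{m+j-1}{j}\mathbf E\lambda^j\le(6m/j)^j\,\mathbf E\lambda^j.$$

We have $\mathrm{Prob}\{Z\ge l\}\le(k'^2/(n-s))^l/l!\le1/l!$. Hence $\mathbf EZ^h\le\sum_ll^h/l!\le3h^h$ for integers $h\ge1$, by Dobiński's formula for the Bell numbers. The variable $a$ is independent of $Z$, and Khintchine's inequality gives
$$(\mathbf E|a|^j)^{1/j}\le\frac{\sqrt{jk}\,x_{[k]}^2}{k'R^2}.$$
By Minkowski's inequality, the $j$th term of (17) is therefore at most
$$\Big[C_1\Big(\frac{jm}{k^2}+\frac{\sqrt j\,m\,x_{[k]}^2}{k^{3/2}R^2}\Big)\Big]^j\le\big[2C_1\sqrt{D/D_*}\big]^j$$
for an absolute constant $C_1$. For small enough $c$, summing this geometric series proves (ii). ∎

By (i), an honest procedure that usually reports a smaller radius on Gaussian matrices distinguishes $P_0$ from $P_1$. Suppose that
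$$k\ge L\sqrt m\qquad\text{and}\qquad x_{[k]}\le\frac{Rk^{3/4}}{L\sqrt m}$$
for some $L\ge1$. Then $D_*\ge L^2$, and by (ii) polynomials of degree $o(L^2)$ do not separate the two laws, even when they may depend on $x$. With polylogarithmic $L$, this matches the thresholds $\sqrt{\bar m}$ and $Rk^{3/4}/\sqrt{\bar m}$ in (2), and the term $R\sqrt{k_*}$ in Proposition 4.2.

For the signal of Proposition 5.1 one has $D_*\asymp s^3/m^2$. Up to logarithms, this is the depth used in Proposition 4.1.

It remains to account for the noise term in (2). Entries below the noise level, placed at unknown positions, act as zeros. This follows from a standard second-moment calculation (cf. [19]).

**Observation 5.1.** *Let $k\le m/2$ and $x_{[k]}\le\sigma/2$, and let $\check x$ be $x$ with the entries in $U$ set to zero. Let $h$ carry the entries of $x_U$ at uniformly random distinct positions outside $I\setminus U$. Put $\rho^2=\sigma^2/4+\|x_U\|_2^2/m\le\sigma^2$. For Gaussian $A$, the $\chi^2$-divergence of the law of*
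$$\big(A,\ A(\check x+h)+\mathcal N(0,\tfrac{\sigma^2}4I)\big)\quad\text{from that of}\quad\big(A,\ A\check x+\mathcal N(0,\rho^2I)\big)$$
*is at most $\exp\{7k^2/(n-s)\}-1$.*

**Proof.** Gaussian integration shows that the divergence plus one equals $\mathbf E(1-h^Th'/(m\rho^2))^{-m}$, where $h'$ is an independent copy of $h$. Let $Z\le m/2$ count the positions common to $h$ and $h'$. Then $|h^Th'|\le\rho^2Z$, so the expectation is at most $\mathbf Ee^{2Z}$. Comparing the hypergeometric law with the binomial one bounds this by $\exp\{(e^2-1)k^2/(n-s)\}$. ∎

When $k^2=o(n)$, every procedure thus behaves asymptotically as it does at $\check x$. Proposition 5.2 applies to that signal with $\check x_{[k]}=0$.

## Appendix A. Miscellaneous proofs

**Lemma A.1.** *A Gaussian matrix satisfies (RI) with $\bar m=m/(100\ln n)$ with probability at least $1-1/n$.*

**Proof.** Let $|J|=t\le\bar m$. By [6, Theorem II.13], all singular values of $A_J$ lie within $(\sqrt t+a)/\sqrt m$ of 1, except with probability $2e^{-a^2/2}$. Take $a=\sqrt{6t\ln n}$. The deviation is then at most $\zeta=0.35\sqrt{t/\bar m}$, so
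$$\|A_J^TA_J-I\|\le2\zeta+\zeta^2\le\sqrt{t/\bar m}.$$
The total failure probability is at most $\sum_{t\ge1}2n^{-2t}\le1/n$. ∎

The next lemma is the standard Hermite calculation for Gaussian covariance models (cf. [1]).

**Lemma A.2.** *Let $X$ have $m$ independent $\mathcal N(0,I_n)$ rows. Given a bounded random matrix $\Delta\succeq-I$, let $X'$ have $m$ independent $\mathcal N(0,I+\Delta)$ rows. Let $\Delta'$ be an independent copy of $\Delta$. Then every polynomial $f$ of degree at most $D$ satisfies*
$$\big(\mathbf Ef(X')-\mathbf Ef(X)\big)^2\le\mathrm{Var}f(X)\sum_{1\le j\le D/2}\mathbf E\,[t^j]\det(I-t\Delta\Delta')^{-m/2}.$$

**Proof.** Let $h_\nu$ be the orthonormal Hermite polynomials, and put $c_\nu(\Delta)=\mathbf E[h_\nu(X')\mid\Delta]$. By the Cauchy–Schwarz inequality, the left-hand side is at most
$$\mathrm{Var}f(X)\sum_{1\le|\nu|\le D}\mathbf E\,c_\nu(\Delta)c_\nu(\Delta').$$
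The Hermite generating function gives
$$\sum_\nu c_\nu(\Delta)\frac{y^\nu}{\sqrt{\nu!}}=\exp\big\{\tfrac12y^T(I_m\otimes\Delta)y\big\}.$$
So $c_\nu$ vanishes for odd $|\nu|$, and for even $|\nu|$ it is a homogeneous polynomial in $\Delta$ of degree $|\nu|/2$.

For small $\Delta,\Delta'$, Parseval's identity for the two likelihood ratios gives
$$\sum_\nu c_\nu(\Delta)c_\nu(\Delta')=\det(I-\Delta\Delta')^{-m/2}.$$
Comparing homogeneous parts yields
$$\sum_{|\nu|=2j}c_\nu(\Delta)c_\nu(\Delta')=[t^j]\det(I-t\Delta\Delta')^{-m/2}.$$
This is an identity between polynomials, so it holds for all $\Delta,\Delta'$. ∎
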